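\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Om}{\Omega}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Monodromy of Suslov's Problem with a Moving Constraint}
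\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine what a closed motion of the nonholonomic constraint can do to all solutions of Suslov's problem at once. We consider a left-invariant kinetic energy on a connected Lie group of dimension $n$, and a constraint that leaves $m$ velocities free, $2\le m<n$. The rate and duration of its motion are unrestricted. There are two exceptional cases: bi-invariant energies, and the group of dilations and translations. Outside them, for $m\ge3$, every left-equivariant diffeomorphism of the phase space that preserves energy and orientation and fixes the states of rest is a $C^\infty$ limit, on compact sets, of monodromies of arbitrarily small loops. For $m=2$ the only further restriction is that the velocities of each energy undergo a M\"obius transformation. We also solve the exceptional cases, and show that finitely many bodies with non-proportional inertia operators respond independently to one constraint. For the classical non-spherical top, we obtain an exact criterion for steering finitely many copies, and the infimum of the time needed to produce a given M\"obius transformation at a given energy.
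\end{abstract}

\tableofcontents

\section{Introduction}

Suslov's problem describes a rigid body whose angular velocity $\Om$ is forced to be orthogonal to a vector $\xi$ given in the body frame. For its extension to Lie groups we refer to \cite{Jov}. Bilimovich \cite{Bil} observed that the energy is still conserved when $\xi$ depends on time. His example, in which $\xi$ moves in a plane, was reduced to a scalar equation and studied by Borisov and Tsiganov \cite{BT}. Putkaradze and Rogers \cite{PR} proposed to use $\xi(t)$ as a control with unbounded rate. They derived the optimal control equations for an arbitrary group. For $SO(3)$ they proved that, on an energy level, the pair $(\Om,\xi)$ is controllable when the body is spherical and accessible otherwise.

That result concerns one trajectory. However, $\xi(t)$ is prescribed in advance, and so it acts on every admissible initial state. If the constraint returns to its initial position, the outcome is a transformation of the phase space, which we call the \emph{monodromy} of the loop. This paper asks which transformations arise in this way. Physically, we are asking whether one motion of the constraint can give different instructions to bodies that start differently, or whether their motions are tied together by conservation laws other than energy.

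We answer this question, up to $C^\infty$ approximation on compact sets, for every connected Lie group $G$ of dimension $n$, every positive definite inertia operator, and every dimension $2\le m<n$ of the space of allowed velocities. As in \cite{PR}, the constraint may move at any rate and for any length of time. A monodromy has the form $(g,\Om)\mapsto(g\,h(\Om),\Phi(\Om))$, where $\Phi$ preserves energy and orientation and $h(0)=1$. By Theorem~\ref{thm:main}, the complete list of further restrictions is the following.
\begin{center}
\begin{tabular}{p{0.27\textwidth}|p{0.63\textwidth}}
Body & Further restrictions\\ \hline
bi-invariant energy & $\Phi$ and the central part of $h$ are linear\\ \hline
$G$ is the group of dilations and translations & $\Phi$ is M\"obius on each energy sphere, and its stretching factor is the dilation factor of $h$; if $m=2$, the translation part of $h$ has zero mean on each energy circle\\ \hline
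any other, $m=2$ & $\Phi$ is M\"obius on each energy circle\\ \hline
any other, $m\ge3$ & none
\end{tabular}
\end{center}
The loops can be confined to any neighborhood of the initial constraint. Finitely many bodies with pairwise non-proportional inertia operators can be given independent targets. In the last two rows, the approximation can be made exact at finitely many initial velocities (Theorem~\ref{thm:exact}).

The classical non-spherical top belongs to the third row. Four of its solutions with equal energy have a constant cross-ratio, whatever $\xi(t)$ does. Energy, cross-ratios and cyclic order are the only obstructions to steering finitely many copies with distinct nonzero velocities, attitudes included.

Several earlier ideas enter the argument. M\"obius monodromy is familiar from the hatchet planimeter and the bicycle \cite{Foote,LT}, and the top turns out to obey the bicycle equation. Steering a continuum of systems by Lie brackets and polynomial approximation is the method of Li and Khaneja \cite{LK}. Agrachev, Baryshnikov and Sarychev \cite{ABS} developed it further and treated finite ensembles of rigid bodies under a common torque. Approximate controllability in the diffeomorphism group of a sphere, for suitably chosen driftless systems, was obtained by Agrachev and Sarychev \cite{AS}; for recent results with two generators see Jiang and Chen \cite{JC1,JC2} and DeTurck \cite{DeT}. Conjugating a drift by fast motions and taking convex combinations is also standard, see \cite{Agr}. The passage from polynomial vector fields to diffeomorphisms through a scaling isotopy follows Anders\'en and Lempert \cite{AL}. In our problem the vector fields are dictated by the mechanics, and all energies, the attitudes, and several inertia operators must be handled together. To our knowledge, the monodromies of Suslov's problem have not been classified before, even for $SO(3)$.

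Section~\ref{sec:back} sets up the equations and collects the standard facts that we use. Section~\ref{sec:group} treats an arbitrary group: we first derive the invariants and then show that there are no others. Section~\ref{sec:top} specializes to the rigid body and solves a minimum time problem. Section~\ref{sec:concl} summarizes the results and their limitations.

\section{Background: Moving Constraints, Monodromy, and M\"obius Fields}\label{sec:back}

\subsection{Suslov's Equations in a Parallel Frame}

Throughout, $G$ is a connected Lie group with Lie algebra $\g$ of dimension $n$, and $2\le m<n$. A \emph{body} is a symmetric positive definite inertia operator $\I:\g\to\g^*$. We write $\ip{\cdot}{\cdot}$ for the inner product that it defines on $\g$, so the kinetic energy is $\frac12|\Om|^2$. The Euler vector field $E=\I^{-1}\mathrm{ad}^*_\Om\I\Om$ is given by
\begin{equation}\label{eq:E}
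\ip{E(\Om)}{Y}=\ip{\Om}{[\Om,Y]},\qquad Y\in\g .
\end{equation}
Let $\Gr$ be the Grassmannian of oriented $m$-planes in $\g$. A moving constraint is a smooth curve $D(t)$ in $\Gr$. In \cite{PR}, $m=n-1$ and $D=\ker\xi$. Lagrange-d'Alembert's principle gives
\begin{equation}\label{eq:suslov}
\dot g=g\Om,\qquad \Om\in D(t),\qquad \dot\Om-E(\Om)\perp D(t).
\end{equation}
Proportional inertia operators give the same equations, and we regard them as the same body.

A \emph{frame} of $D$ is an orientation-preserving linear isometry $\iota:\R^m\to D\subset\g$. The frames of all planes form the Stiefel manifold, which is compact, real-analytic and, because $m<n$, connected. A frame of $D(0)$ extends uniquely to frames $\iota(t)$ of $D(t)$ with $\iota\T\dot\iota=0$. This is parallel transport for the usual connection on the tautological bundle of $\Gr$. Substituting $\Om=\iota x$ into \eqref{eq:suslov} gives
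\begin{equation}\label{eq:frame}
\dot x=\iota\T E(\iota x),\qquad \dot g=g\,\iota x .
\end{equation}
The rate $\dot D$ does not appear in \eqref{eq:frame}.

For $x,a\in\R^m$ we write $r=|x|$ and $x_a=\ip ax$. By a \emph{field} we mean a pair $Z=(X,\eta)$ of smooth maps $X:\R^m\to\R^m$ and $\eta:\R^m\to\g$ with $\ip{X(x)}x=0$ and $\eta(0)=0$. It stands for the complete vector field $\dot x=X(x)$, $\dot g=g\,\eta(x)$ on $G\times\R^m$. We abbreviate $(X,0)$ to $X$, and regard $R\in\so(m)$ as the field $x\mapsto Rx$. The Lie bracket is
\begin{equation}\label{eq:bracket}
[(X,\eta),(X',\eta')]=\big([X,X'],\;X\eta'-X'\eta+[\eta,\eta']\big),
\end{equation}
where $X\eta'$ is the derivative of $\eta'$ along $X$. Equations \eqref{eq:frame} are those of the field
\begin{equation}
Z_\iota=\big(\iota\T E(\iota x),\ \iota x\big).
\end{equation}

\subsection{Monodromy and Product Formulas}

Fix $D_0\in\Gr$ and identify it with $\R^m$ through a frame $\iota_0$. Let $\cG$ be the group of maps
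\begin{equation}
\Psi=(\Phi,h):\ G\times\R^m\to G\times\R^m,\qquad (g,x)\mapsto\big(g\,h(x),\Phi(x)\big),
\end{equation}
in which $\Phi$ is an orientation-preserving diffeomorphism with $|\Phi(x)|=|x|$, and $h:\R^m\to G$ is smooth with $h(0)=1$. We give $\cG$, and the space of fields, the topology of $C^\infty$ convergence on compact sets. The elements $(Q,1)$ with $Q\in SO(m)$ are called \emph{rotations}. The \emph{generator} of a smooth path $\Psi_s$ in $\cG$ is the field $Z_s$ defined by $\partial_s\Psi_s=Z_s\circ\Psi_s$.

\begin{definition}
A \emph{loop} is a smooth curve $D:[0,T]\to\Gr$, with any $T>0$, that equals $D_0$ near both endpoints. Its \emph{monodromy} is the time-$T$ map of \eqref{eq:suslov}.
\end{definition}

Along a loop $\iota(T)=\iota_0Q$, where $Q\in SO(m)$ is the holonomy of the connection. Hence
\begin{equation}\label{eq:split}
\text{monodromy}=Q\circ\big(\text{time-$T$ flow of }Z_{\iota(t)}\big)\in\cG .
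\end{equation}
Loops can be concatenated, so their monodromies form a semigroup.

We write $e^{tZ}$ for the flow of $Z$, and use the classical product formulas
\begin{equation}\label{eq:trotter}
\begin{split}
e^{t(Z+Z')}&=\lim_{N\to\infty}\big(e^{tZ/N}e^{tZ'/N}\big)^N,\\
e^{t[Z,Z']}&=\lim_{N\to\infty}\big(e^{-sZ'}e^{-sZ}e^{sZ'}e^{sZ}\big)^N,\qquad s=\sqrt{t/N}.
\end{split}
\end{equation}
Similarly, the flow of a smooth time-dependent field is the limit of the flows of its piecewise constant approximations. These statements express the convergence of consistent one-step methods. Applied to the variational equations as well, they give convergence in $\cG$, uniformly for bounded $t\ge0$.

\subsection{Quadratic Fields and M\"obius Transformations}\label{sec:quad}

For a Euclidean space $V$ of dimension $d\ge2$, let $\mathcal Q(V)$ be the space of homogeneous quadratic maps $P:V\to V$ with $\ip{P(x)}x=0$. It has dimension $d(d^2-1)/3$ and contains the vector fields
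\begin{equation}
K_a(x)=r^2a-x_ax,\qquad a\in V .
\end{equation}
Since $\operatorname{div}K_a=-(d-1)x_a$, we have $\mathcal Q(V)=\mathcal K\oplus\mathcal T$, where $\mathcal K=\{K_a\}$ and $\mathcal T$ consists of the divergence-free elements. If $d=2$, then $\mathcal T=0$. If $d\ge3$, then $\mathcal T$ is the space of traceless tensors with Young diagram $(2,1)$, which is irreducible under $O(d)$ by Weyl's theorem \cite[\S19.5]{FH}. Its dimension $d(d^2-4)/3$ is different from $d$.

With $R_{ab}x=x_ab-x_ba$ and $R\in\so(V)$, direct calculation gives
\begin{equation}\label{eq:K}
K_ax_b=r^2\ip ab-x_ax_b,\qquad [K_a,R]=K_{Ra},\qquad [K_a,K_b]=r^2R_{ab}.
\end{equation}

By a M\"obius transformation of a sphere in $\R^m$ we always mean an orientation-preserving one. These transformations form the connected group $SO_0(m,1)$, which is $PSL(2,\R)$ for a circle. Its Lie algebra consists of the restrictions of the vector fields $R+K_a$. A M\"obius transformation multiplies the lengths of tangent vectors at $x$ by a \emph{stretching factor} $J(x)$. If $v\perp x$, the derivative of $R+K_a$ in the direction $v$ has inner product $-x_a|v|^2$ with $v$. Thus, for the flow $\Phi_t$ of $R(t)+K_{a(t)}$,
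\begin{equation}\label{eq:J}
\partial_t\log J_t(x)=-\ip{a(t)}{\Phi_t(x)} .
\end{equation}

\section{Monodromy of Suslov's Problem for an Arbitrary Group}\label{sec:group}

\subsection{Derivation of the Invariants}

The Euler field belongs to $\mathcal Q(\g)$. The exceptional bodies will be those with $E\in\mathcal K$, so let us first identify them.

\paragraph{Bi-invariant bodies} By \eqref{eq:E}, $E=0$ exactly when the inner product is $\mathrm{ad}$-invariant. In that case $\g=\fz\oplus[\g,\g]$, where $\fz$ is the center and $[\g,\g]$ is semisimple. The universal cover of $G$ is then the product of the vector group $\fz$ and a compact group \cite{Mil}. A map $h:\R^m\to G$ with $h(0)=1$ has a unique lift taking $0$ to the identity. We call the $\fz$-component of this lift the \emph{central part} of $h$.

\paragraph{Bodies of dilation type} Suppose that $E=K_w$ with $w\ne0$. Put $\ell=-\ip w\cdot$, $\fu=\ker\ell$, and
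\[
S(Y,Y')=[Y,Y']-\ell(Y)Y'+\ell(Y')Y .
\]
By \eqref{eq:E}, $\ip{S(Y,Y')}{Y}=0$, so $\ip{S(Y,Y')}{Y''}$ is totally antisymmetric. Therefore $\operatorname{tr}\mathrm{ad}_Y=(n-1)\ell(Y)$, and $\ell$ vanishes on $[\g,\g]$. It follows that $\ip{S(Y,Y')}w=0$, that is, $S(w,\cdot)=0$. Thus $\mathrm{ad}_w$ acts on the ideal $\fu$ as the nonzero scalar $\ell(w)$. Since $\mathrm{ad}_w$ is a derivation, $\fu$ is abelian. Hence $S=0$:
\begin{equation}\label{eq:milnor}
[Y,Y']=\ell(Y)Y'-\ell(Y')Y .
\end{equation}
Conversely, \eqref{eq:milnor} with $\ell\ne0$ gives $E\in\mathcal K\setminus\{0\}$ for every inner product. These are the Lie algebras of Milnor's special example \cite[\S1]{Mil}.

The simply connected group with this Lie algebra consists of the maps $v\mapsto yv+q$ of $\fu$, with $y>0$ and $q\in\fu$. Its center is trivial, so it equals $G$. We make the identification so that $w$ generates the subgroup $q=0$. Then $\dot g=g\eta$ reads
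\begin{equation}\label{eq:yq}
\dot y=-y\ip w\eta,\qquad \dot q=y\,\eta_\fu ,
\end{equation}
where $\eta_\fu$ is the orthogonal projection of $\eta$ to $\fu$.

\paragraph{Ordinary bodies} We call a body \emph{ordinary} if it is neither bi-invariant nor of dilation type, that is, if $E\notin\mathcal K$. Examples are the non-spherical bodies on $SO(3)$, all bodies on $SE(2)$ and $SE(3)$, and all bodies on $SO(N)$ that are not bi-invariant.

\begin{definition}\label{def:H}
The closed subset $\cH\subset\cG$ is defined by the following conditions on $(\Phi,h)$.
\begin{itemize}
\item[(a)] \emph{Ordinary body, $m\ge3$.} No condition is imposed.
\item[(b)] \emph{Ordinary body, $m=2$.} $\Phi$ is M\"obius on every circle $|x|=r>0$.
\item[(c)] \emph{Dilation type.} $\Phi$ is M\"obius on every sphere $|x|=r>0$, and its stretching factor is $J(x)=y(h(x))$. If $m=2$, then in addition $\oint_{|x|=r}q(h(x))\,\mathrm d\theta=0$ for every $r$, where $\theta$ is the polar angle.
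\item[(d)] \emph{Bi-invariant body.} $\Phi$ and the central part of $h$ are linear.
\end{itemize}
The vector space $\h$ is defined, in the same four cases, by the following conditions on a field $(X,\eta)$.
\begin{itemize}
\item[(a)] No condition is imposed.
\item[(b)] $X(x)=R(r^2)x+K_{a(r^2)}(x)$, with smooth functions $R$ and $a$ taking values in $\so(m)$ and $\R^m$.
\item[(c)] $X$ is as in (b), and $\ip w{\eta(x)}=\ip{a(r^2)}x$. If $m=2$, then in addition $\eta_\fu$ has zero mean on every circle $|x|=r$.
\item[(d)] $X$ and the $\fz$-component of $\eta$ are linear.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:gen}
A smooth path $\Psi_s=(\Phi_s,h_s)$ in $\cG$ that starts in $\cH$ stays in $\cH$ if and only if its generator $(X_s,\eta_s)$ lies in $\h$ for all $s$.
\end{lemma}

\begin{proof}
Case (a) is empty. In case (d), the $s$-derivative of the central part of $h_s$ is the $\fz$-component of $\eta_s\circ\Phi_s$, and the claim follows.

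In cases (b) and (c), the path $\Phi_s$ stays M\"obius if and only if $X_s$ has the form $R+K_a$ on each sphere. The coefficients are recovered by averaging over unit vectors $\omega$:
\[
\operatorname{mean}X_s(r\omega)=\tfrac{m-1}{m}\,r^2a,\qquad \operatorname{mean}X_s(r\omega)\,\omega\T=\tfrac1m\,rR .
\]
The first average is a smooth even function of $r\in\R$ vanishing at $0$, and the second is smooth and odd. A smooth even function of $r$ is a smooth function of $r^2$ \cite{Whi}. Hence $a$ and $R$ are automatically smooth in $r^2$. This settles (b).

In case (c), equations \eqref{eq:J} and \eqref{eq:yq} give
\[
\partial_s\log\frac{J_s(x)}{y(h_s(x))}=\ip w{\eta_s(\Phi_sx)}-\ip{a_s(r^2)}{\Phi_sx} ,
\]
which identifies the condition for $J_s=y\circ h_s$ to persist. When it holds and $m=2$, a change of variable on the circle gives
\[
\partial_s\oint q(h_s(x))\,\mathrm d\theta=\oint J_s(x)\,(\eta_s)_\fu(\Phi_sx)\,\mathrm d\theta=\oint(\eta_s)_\fu\,\mathrm d\theta .\qedhere
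\]
\end{proof}

In all four cases $\h$ contains $\so(m)$ and every $Z_\iota$. Indeed, in case (b) we have $\mathcal Q(\R^2)=\mathcal K$, in case (c) we have $Z_\iota=(K_{\iota\T w},\iota x)$, and in case (d) we have $Z_\iota=(0,\iota x)$. Applying Lemma~\ref{lem:gen} to the two factors of \eqref{eq:split} in turn, we obtain the following.

\begin{corollary}\label{cor:upper}
The monodromy of every loop belongs to $\cH$.
\end{corollary}

\subsection{Derivation of the Lie Algebra Generated by the Constraints}

Let $W$ be the linear span of all the fields $Z_\iota$, and let $\fa$ be the Lie algebra generated by $\so(m)$ and $W$. Conjugation by a rotation $Q$ turns $Z_\iota$ into $Z_{\iota Q}$. Hence $W$ is an $SO(m)$-submodule of $\mathcal Q(\R^m)\oplus\mathrm{Hom}(\R^m,\g)$.

We shall use twice that \emph{this module has no nonzero invariant element}. An invariant linear map $\R^m\to\g$ is zero. For $m=2$, the module $\mathcal Q(\R^2)=\mathcal K$ is the vector representation. For $m\ge3$, an invariant vector field is radial, and so it vanishes if it is tangent to the spheres.

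\begin{lemma}\label{lem:W}
For an ordinary body, $W=\mathcal Q(\R^m)\oplus\mathrm{Hom}(\R^m,\g)$. If $E=K_w$, where $w=0$ is allowed, then $W=\{(K_{A\T w},Ax):A\in\mathrm{Hom}(\R^m,\g)\}$.
\end{lemma}

\begin{proof}
Frames span $\mathrm{Hom}(\R^m,\g)$, as one sees by subtracting two frames that differ in the sign of one column. This proves the second statement.

For the first, let $O\in O(n)$ act on $\mathcal Q(\g)\oplus\mathrm{End}(\g)$ by $(P,A)\mapsto(O\T P\circ O,AO)$. The restriction map $(P,A)\mapsto(\iota_0\T P\circ\iota_0,A\iota_0)$ sends the span of the orbit of $(E,\mathrm{Id})$ onto $W$. The representation is the sum of $\mathcal T$ and $n+1$ copies of the vector representation, and $E$ has a nonzero component in $\mathcal T$. By Section~\ref{sec:quad}, $\mathcal T$ is irreducible and inequivalent to the other summands. So the span of the orbit contains $\mathcal T\oplus0$.

It remains to check that every $X\in\mathcal Q(\R^m)$ is the restriction of an element of $\mathcal T$. Write $\operatorname{div}X=x_b$, and use orthonormal coordinates $(x,z,z')\in\R^m\times\R\times\R^{n-m-1}$ on $\g$. Then
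\[
P(x,z,z')=\big(X(x)+z^2b,\ -z\,x_b,\ 0\big)
\]
is tangent to the spheres, is divergence-free, and restricts to $X$. Thus $W\supset\mathcal Q(\R^m)\oplus0$, and consequently $W$ also contains every $(0,\iota x)$.
\end{proof}

\begin{lemma}\label{lem:dense}
Every field in $\h$ is a limit of fields in $\fa$.
\end{lemma}

\begin{proof}
We use the density of polynomials in the $C^\infty$ topology. For a bi-invariant body, $W$ consists of the fields $(0,Ax)$. Since $[\g,\g]$ is its own commutator algebra, their brackets give all $(0,\eta)$ with $\eta$ a homogeneous $[\g,\g]$-valued polynomial of degree at least two. This proves the lemma in case (d).

For the other cases we introduce common notation:
\[
\begin{array}{llll}
\text{ordinary body:}&\sigma=0,&\widehat K_a=(K_a,0),&\mathfrak v=\g;\\[2pt]
\text{dilation type:}&\sigma=1,&\widehat K_a=(K_a,\,x_aw/|w|^2),&\mathfrak v=\fu.
\end{array}
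\]
By Lemma~\ref{lem:W}, $\fa$ contains $\widehat K_a$ and $(0,x_av)$ for all $a\in\R^m$ and $v\in\mathfrak v$.

\emph{Step 1: multiplication by the energy.} The function $r^2$ is a first integral of every field, so $\{Z\in\fa:r^2Z\in\fa\}$ is an ideal of $\fa$. By \eqref{eq:bracket} and \eqref{eq:K}, $[\widehat K_a,\widehat K_b]=r^2R_{ab}$, so this ideal contains $\so(m)$. It then contains $[\so(m),W]$, which equals $W$ because $W$ has no invariant element. Hence $r^2\fa\subset\fa$.

\emph{Step 2: attitudes.} Let $\mathcal P$ be the space of polynomials $f$ such that $(0,fv)\in\fa$ for all $v\in\mathfrak v$. It contains the linear forms and is closed under multiplication by $r^2$. By \eqref{eq:bracket} and \eqref{eq:milnor},
\[
[\widehat K_a,(0,fv)]=\big(0,(K_af-\sigma x_af)v\big),
\]
so $\mathcal P$ is invariant under the operators $K_a-\sigma x_a$. Complexify, and take $a\in\mathbb C^m$ with $\sum a_i^2=0$. Then
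\[
(K_a-\sigma x_a)\,x_a^j=-(j+\sigma)\,x_a^{j+1}.
\]
The powers $x_a^j$ with such $a$ span the homogeneous harmonic polynomials of degree $j$, so $\mathcal P$ contains these for all $j\ge1$. Moreover, summing over an orthonormal basis,
\begin{equation}\label{eq:trace}
\sum_i(K_i-\sigma x_i)\,x_i=(m-1-\sigma)\,r^2 .
\end{equation}
Every polynomial is a sum of harmonic polynomials multiplied by powers of $r^2$. Therefore $\mathcal P$ contains all polynomials vanishing at $0$, unless $\sigma=1$ and $m=2$. In that case it contains all polynomials with zero mean on every circle $|x|=r$.

In cases (b) and (c), a field in $\h$ has the form $R(r^2)+\widehat K_{a(r^2)}+(0,\eta)$ with $\eta$ taking values in $\mathfrak v$. Approximate $R$, $a$ and $\eta$ by polynomials, keeping $\eta(0)=0$. If $\sigma=1$ and $m=2$, subtract from the approximation of $\eta$ its circular mean, which is a small polynomial. By Steps 1 and 2 the resulting field is in $\fa$. This settles (b) and (c).

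\emph{Step 3: velocities in case (a).} Now $\fa$ contains the quadratic fields $x_bR$, $R\in\so(m)$. By \eqref{eq:K},
\[
[K_a,x_bR]-[K_b,x_aR]=x_bK_{Ra}-x_aK_{Rb}.
\]
Since $m\ge3$, any orthonormal pair $b,c$ extends to an orthonormal triple $a,b,c$. For $R=R_{ac}$ the right-hand side is $x_bK_c$. The tensors $b\otimes c$ with $b\perp c$ span the traceless tensors, and $\sum_ix_iK_i=0$. Hence $x_bK_c\in\fa$ for all $b$ and $c$.

Let $\mathfrak c$ be the span of $\so(m)$ and $\mathcal K$ over $\R[r^2]$. It is a Lie algebra by \eqref{eq:K}, and we have shown that $\mathfrak c$ and $x_a\mathfrak c$ lie in $\fa$. For $|a|=1$, $Y\in\mathfrak c$ and $j\ge1$,
\[
j\,x_a^{j+1}Y=j\,r^2x_a^{j-1}Y+x_a^j[K_a,Y]-[K_a,x_a^jY].
\]
By induction, $x_a^j\mathfrak c\subset\fa$ for all $j$. Powers of linear forms span the polynomials, so $\fa$ contains $B(x)x$ for every polynomial map $B:\R^m\to\so(m)$.

Finally, let $X$ be smooth with $\ip{X(x)}x=0$, and let $X'$ be its Jacobian matrix. Then $X'(x)\T x=-X(x)$, and so
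\[
X(x)=\int_0^1\frac{\mathrm d}{\mathrm dt}\big(tX(tx)\big)\,\mathrm dt=B(x)x,\qquad B(x)=\int_0^1t\big(X'(tx)-X'(tx)\T\big)\,\mathrm dt .
\]
Approximating $B$ and $\eta$ by polynomials completes case (a).
\end{proof}

\subsection{Joint Holonomy of Several Bodies}

Consider now $p\ge1$ bodies on $G$ with pairwise non-proportional inertia operators $\I_1,\dots,\I_p$, all subject to the same constraint $D(t)$. Objects belonging to the $k$th body carry the index $k$. Each body has its own frames and its own connection, so a loop has a joint holonomy in $SO(m)^p$.

Let $U$ be a connected open neighborhood of $D_0$ in $\Gr$. Consider the joint curvatures $(F_1(u,v),\dots,F_p(u,v))$ at points of $U$, transported to $D_0$ along paths in $U$. By the Ambrose--Singer theorem \cite[Ch.~II, Theorem~8.1]{KN}, their linear span $\fk\subset\so(m)^p$ is the Lie algebra of the joint holonomy group over $U$.

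\begin{lemma}\label{lem:hol}
$\fk=\so(m)^p$.
\end{lemma}

\begin{proof}
For one body, tangent vectors to $\Gr$ at $D$ are maps $u,v\in\mathrm{Hom}(D,D^\perp)$, and the curvature is $F(u,v)=u\T v-v\T u$. Since $D^\perp\ne0$, these operators span $\so(D)$. Hence $\fk$ projects onto each of the $p$ factors.

\emph{The case $m\ge3$.} Write $\so(m)^p$ as a sum of simple ideals $\fs_i$. There are two for each body if $m=4$, and one otherwise. It suffices to show that $\fk$ projects onto $\fs_i\oplus\fs_j$ whenever $i\ne j$. Indeed, the kernel of $\fk\to\fs_j$ is then an ideal of $\fk$ that projects onto $\fs_i$. The iterated bracket of these kernels over all $j\ne i$ lies in $\fs_i$, and it equals $\fs_i$ because $[\fs_i,\fs_i]=\fs_i$.

Suppose that the projection of $\fk$ to $\fs_i\oplus\fs_j$ is not onto. Then the two ideals belong to different bodies $k$ and $l$, and by simplicity the image is the graph of an isomorphism $\fs_i\to\fs_j$. Let $\beta_i(u,v)$ be the Killing square of the $\fs_i$-component of $F_k(u,v)$, and define $\beta_j$ in the same way from $F_l$. These quantities do not depend on the choice of frames. They are nonzero real-analytic tensor fields on $\Gr$, of total degree four in $(u,v)$. Isomorphisms preserve Killing forms, so $\beta_i=\beta_j$ on $U$, and hence on all of $\Gr$.

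This tensor is invariant under the special orthogonal groups of both $\I_k$ and $\I_l$. Their Lie algebras are distinct, because the inner products are not proportional. Since $\mathfrak{sl}(n)/\so(n)$ is an irreducible $\so(n)$-module, together they generate $\mathfrak{sl}(\g)$. So $\beta_i$ is invariant under $SL(\g)$. But an element of $SL(\g)$ that acts by different positive scalars on $D$ and on a complement fixes $D$ and multiplies $T_D\Gr$ by a positive scalar other than $1$. This forces $\beta_i=0$, a contradiction.

\emph{The case $m=2$.} The $F_k$ are now scalar two-forms. If $\fk$ is a proper subspace, there is a nontrivial relation $\sum c_kF_k=0$ with constant coefficients on $U$, and hence on $\Gr$.

For two non-proportional inner products, remaining non-proportional on a subspace of a given dimension at least two is a nonempty Zariski-open condition. So we can choose a three-dimensional subspace $V\subset\g$ on which all $p$ inner products are pairwise non-proportional. Let $\mu_k$ be the dual quadratic forms on $V^*$. On the planes $\ker\xi\subset V$, the form $F_k$ is, up to sign, the area form of the unit sphere of $\mu_k$. It is therefore a nonzero constant multiple of
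\[
\mu_k(\xi)^{-3/2}\,(\xi_1\,\mathrm d\xi_2\wedge\mathrm d\xi_3+\xi_2\,\mathrm d\xi_3\wedge\mathrm d\xi_1+\xi_3\,\mathrm d\xi_1\wedge\mathrm d\xi_2).
\]
We obtain a nontrivial relation $\sum c_k'\mu_k^{-3/2}=0$. On a generic affine line in $V^*$, the $\mu_k$ are pairwise non-proportional real quadratic polynomials without real roots, so no two share a complex root. Continue the relation analytically toward a root of $\mu_k$. The function $\mu_k^{-3/2}$ blows up while the others stay bounded. Thus $c_k'=0$ for every $k$, a contradiction.
\end{proof}

\subsection{Construction of Loops with Prescribed Monodromy}\label{sec:construct}

Let $\cS\subset\cG_1\times\dots\times\cG_p$ be the semigroup of joint monodromies of loops in $U$. Call a continuous path in $\prod\cG_k$, defined on a compact interval, \emph{attainable} if it is a uniform limit of continuous paths in $\cS$. Pointwise products, continuous reparametrizations and uniform limits of attainable paths are attainable.

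Call a $p$-tuple $Z$ of fields attainable if the path $e^{tZ}$, $0\le t\le\tau$, is attainable for every $\tau$. By \eqref{eq:trotter}, the attainable tuples form a convex cone, and
\[
\mathfrak L=\{Z:\ Z\text{ and }-Z\text{ are attainable}\}
\]
is a Lie algebra. We now produce elements of $\mathfrak L$ from two kinds of loops.

\paragraph{Fast loops} Suppose that a curve in $\Gr$ is traversed in a short time $\delta$. Parallel transport does not depend on $\delta$. The fields $Z_\iota$ range over a compact set, so the flow of \eqref{eq:frame} tends to the identity as $\delta\to0$, uniformly over all curves. By \eqref{eq:split}, the monodromy of a fast loop tends to its holonomy. Curves with corners are parametrized smoothly by stopping at the corners.

Go along a path in $U$ to a point $D$, run $N$ times around the coordinate parallelogram with sides $\sqrt{t/N}\,u$ and $\sqrt{t/N}\,v$, and return along the same path. These loops depend continuously on $t$. As $N\to\infty$, their holonomy tends to $e^{\pm tF}$, uniformly for bounded $t$. Here $F$ is the transported joint curvature, and exchanging $u$ and $v$ changes the sign. Hence $F\in\mathfrak L$, and Lemma~\ref{lem:hol} gives $\so(m)^p\subset\mathfrak L$. In particular, every element of $SO(m)^p$ is attainable as a constant path.

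\paragraph{Loops with a pause} Go quickly along a path in $U$ to a point $D$, hold the constraint there for a time $t$, and return quickly along the same path. The holonomy is trivial. In the limit the monodromy is the time-$t$ flow of
\begin{equation}\label{eq:tuple}
\big(Z^1_{\iota_1},\dots,Z^p_{\iota_p}\big),
\end{equation}
where $\iota_k$ is the transported frame of $D$ for the $k$th body. So this tuple is attainable. Conjugating by rotations, we see that its whole $SO(m)^p$-orbit is attainable. Thus the $\iota_k$ may be arbitrary frames of $D$.

The mean of this orbit is zero, because no $W_k$ has a nonzero invariant element. A linear functional that is nonnegative on the orbit must therefore vanish on it. So the convex cone generated by the orbit is a vector space, and it lies in $\mathfrak L$. Averaging \eqref{eq:tuple} over all factors of $SO(m)^p$ except the $k$th shows that this space contains $(0,\dots,Z^k_{\iota_k},\dots,0)$.

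The frames over $U$ form an open subset of the connected Stiefel manifold, and $Z^k_\iota$ is analytic in $\iota$. Hence these fields already span $W_k$. We conclude that
\begin{equation}\label{eq:L}
\fa_1\oplus\dots\oplus\fa_p\subset\mathfrak L .
\end{equation}

\paragraph{The scaling isotopy} By \eqref{eq:L}, Lemma~\ref{lem:dense} and the continuous dependence of flows on fields, $e^Z$ lies in the closed semigroup $\overline\cS$ for every $Z\in\bigoplus\h_k$. Now let $\Psi\in\prod\cH_k$. For each component $(\Phi,h)$ of $\Psi$, put
\[
\Phi_s(x)=s^{-1}\Phi(sx),\qquad h_s(x)=h(sx),\qquad 0<s\le1 .
\]
Since $\Phi(0)=0$, this path extends smoothly to $s=0$. There it equals $(\Phi'(0),1)$, which is a rotation because $\Phi$ preserves norm and orientation. Each condition of Definition~\ref{def:H} is preserved by the scaling; in case (c), note that $J_s(x)=J(sx)$.

By Lemma~\ref{lem:gen}, the generator $Z_s$ of the resulting path $\Psi_s$ lies in $\bigoplus\h_k$. Therefore
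\[
\Psi=\lim_{N\to\infty}e^{Z_{(N-1)/N}/N}\circ\dots\circ e^{Z_{1/N}/N}\circ e^{Z_0/N}\circ\Psi_0\in\overline\cS .
\]
The inverses of all the factors lie in $\overline\cS$ too, so $\Psi^{-1}\in\overline\cS$. Together with Corollary~\ref{cor:upper}, this establishes our main result.

\begin{theorem}[On the monodromy of Suslov's problem]\label{thm:main}
Let $G$ be a connected Lie group of dimension $n$, and let $2\le m<n$. Consider $p\ge1$ bodies on $G$ with pairwise non-proportional inertia operators, and any neighborhood $U$ of $D_0$ in $\Gr$. Then the joint monodromies of loops in $U$, of unrestricted rate and duration, have closure
\[
\cH_1\times\dots\times\cH_p
\]
in $\cG_1\times\dots\times\cG_p$. Here $\cH_k$ is given by Definition~\ref{def:H}, and it is a group. In particular, for one ordinary body and $m\ge3$, the monodromies are dense in $\cG$.
\end{theorem}

\begin{remark}[On periodic constraints]
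Repeating a loop gives a smooth periodic constraint. If $m=2$, its period map on an energy circle is M\"obius, so it is either conjugate to a rotation or has one or two fixed points to which all orbits are asymptotic. If $m\ge3$ and the body is ordinary, the period maps on an energy sphere approximate every diffeomorphism isotopic to the identity, since such a diffeomorphism extends to an element of $\cG$. Horseshoes persist under small perturbations, so they occur for every such body under periodic motions of the constraint of arbitrarily small amplitude.
\end{remark}

\subsection{Exact Steering of Finitely Many States}\label{sec:exact}

Suppose that all $p$ bodies are ordinary. Fix $\Psi\in\prod\cH_k$, and mark finitely many nonzero initial velocities for each body. Define a map $\mathrm{ev}$ on $\prod\cG_k$ that records the values of $h_k$ and $\Phi_k$ at the marked velocities. If $m=2$ and a circle carries more than three marked velocities of one body, record $\Phi_k$ at only three of them. The target of $\mathrm{ev}$ is a product $M$ of spheres and copies of $G$. A M\"obius transformation of a circle is determined by three points. Hence two elements of $\prod\cH_k$ with the same image in $M$ agree at all marked velocities.

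Consider the linear map
\[
Z\mapsto\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\mathrm{ev}(e^{tZ}\Psi)\in T_{\mathrm{ev}(\Psi)}M .
\]
It is onto when $Z$ ranges over $\bigoplus\h_k$. Indeed, $\eta$ can be prescribed at finitely many nonzero points, and so can the tangent vectors $X$ if $m\ge3$. If $m=2$, the fields $(c_0+c_1\cos\theta+c_2\sin\theta)\partial_\theta$ take arbitrary values at three points, and they can be chosen independently on different circles. By Lemma~\ref{lem:dense}, the map is still onto when $Z$ ranges over $\bigoplus\fa_k$.

Choose $Z_1,\dots,Z_d\in\bigoplus\fa_k$ whose images form a basis, and put
\[
\Psi_t=e^{t_1Z_1}\cdots e^{t_dZ_d}\,\Psi,\qquad t\in\R^d .
\]
Then $t\mapsto\mathrm{ev}(\Psi_t)$ defines a chart of $M$ near $t=0$. Let $B$ be a small closed ball about $0$ inside this chart. By \eqref{eq:L}, the paths $e^{sZ_i}=e^{(s+1)Z_i}e^{-Z_i}$, $|s|\le1$, are attainable. By Theorem~\ref{thm:main}, $\Psi\in\overline\cS$. So the family $\Psi_t$, $t\in B$, is a uniform limit of continuous families $\widetilde\Psi_t$ in $\cS$.

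In the chart, $f(t)=\mathrm{ev}(\widetilde\Psi_t)$ is a continuous map close to the identity of $B$. Brouwer's theorem, applied to $t\mapsto t-f(t)$, gives $t\in B$ with $f(t)=0$. The monodromy $\widetilde\Psi_t$ lies in $\prod\cH_k$ by Corollary~\ref{cor:upper}, so it agrees with $\Psi$ at all marked velocities. Shrinking $B$ and improving the approximation makes it as close to $\Psi$ as we wish.

\begin{theorem}[On exact interpolation]\label{thm:exact}
In Theorem~\ref{thm:main}, suppose that all the bodies are ordinary. Then every $\Psi\in\prod\cH_k$ is a limit of joint monodromies of loops in $U$ that coincide with $\Psi$ at any prescribed finite set of initial velocities.
\end{theorem}

\begin{corollary}\label{cor:finite}
Take finitely many copies of finitely many ordinary bodies on $G$. Give each copy an initial and a final state in $G\times(D_0\setminus\{0\})$, so that copies of the same body have distinct initial velocities and distinct final velocities. One loop in $U$ steers all copies exactly to their final states if and only if the following conditions hold.
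\begin{enumerate}
\item Each copy has the same initial and final energy.
\item If $m=2$, then for each body and each energy, one M\"obius transformation takes the initial velocities to the final ones.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity is Corollary~\ref{cor:upper}. For sufficiency, on each relevant sphere choose an isotopy from the identity that moves the initial velocities to the final ones. If $m\ge3$, it exists because the sphere has dimension at least two. If $m=2$, take a path in the M\"obius group. Extending the generators and cutting them off in $r$ gives the maps $\Phi_k$. Since $G$ is connected, there are smooth maps $h_k$ with $h_k(0)=1$ and with the required values at the initial velocities. Now apply Theorem~\ref{thm:exact}.
\end{proof}

\section{Monodromy of Suslov's Problem for Rigid Body Motion}\label{sec:top}

\subsection{Derivation of the Cross-Ratio Integral}

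Let $G=SO(3)$, $m=2$ and $\I=\mathrm{diag}(\I_1,\I_2,\I_3)$, where the subscripts now label the principal moments $\I_1\le\I_2\le\I_3$ of a single body. The body is ordinary exactly when $\I_1<\I_3$. Equations \eqref{eq:suslov} for the angular velocity become those of \cite{PR}:
\begin{equation}\label{eq:top}
\I\dot\Om=\I\Om\times\Om+\lambda\xi,\qquad \xi\cdot\Om=0 .
\end{equation}
In the orthonormal coordinates $v=\I^{1/2}\Om$, the Euler field is $(\I v\times v)/\sqrt{\det\I}$. The constraint plane has the unit normal $\nu$ proportional to $\I^{-1/2}\xi$. For $v\perp\nu$, the projection of $\I v\times v$ to this plane is $(\I\nu\cdot v)\,\nu\times v$. Also, $K_a(v)=\big((a\times\nu)\cdot v\big)\,\nu\times v$ for $a\perp\nu$. Hence the velocity equation in \eqref{eq:frame} is
\begin{equation}\label{eq:bike}
\dot x=r^2a-x_ax,\qquad a=\frac{\nu\times\I\nu}{\sqrt{\I_1\I_2\I_3}},
\end{equation}
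with $a$ expressed in the parallel frame. This is the equation for the direction $x/r$ of a bicycle of length $1/r$ whose front wheel has velocity $a(t)$ \cite{Foote,LT}.

For two distinct solutions $x,x'$ of \eqref{eq:bike} with the same $r$, we have $|x-x'|^2=2(r^2-\ip x{x'})$, and therefore
\[
\frac{\mathrm d}{\mathrm dt}\log|x-x'|^2=-\ip a{x+x'} .
\]
These terms cancel in a cross-ratio. Conversely, a correspondence between finite subsets of a circle extends to a M\"obius transformation exactly when it preserves cyclic order and all cross-ratios. Combining this with Corollary~\ref{cor:finite}, we arrive at the following.

\begin{theorem}[On steering several tops with one constraint]
For every smooth nonvanishing $\xi(t)$, any four distinct solutions of \eqref{eq:top} with equal energy have a constant cross-ratio
\[
\frac{|\Om^{(1)}-\Om^{(3)}|\;|\Om^{(2)}-\Om^{(4)}|}{|\Om^{(1)}-\Om^{(4)}|\;|\Om^{(2)}-\Om^{(3)}|},\qquad |\Om|^2=\I\Om\cdot\Om .
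\]
Suppose that $\I_1<\I_3$, and take finitely many copies of the top with distinct nonzero angular velocities in $D_0$. One loop steers them to prescribed attitudes and prescribed distinct angular velocities in $D_0$ if and only if each copy keeps its energy and, within each energy level, the cyclic order and the cross-ratios are unchanged.
\end{theorem}

\subsection{The Minimum Time Problem}

Assume that $\I_1<\I_3$, and fix an energy $r^2/2>0$. We ask how long a loop must last in order to act on the angular velocities of this energy by a given M\"obius transformation $\varphi$. Here loops may use all of $\Gr$, and the attitude is not prescribed. Let $J_\varphi\ge1$ be the largest stretching factor of $\varphi$.

The quantity $|\nu\times\I\nu|^2$, with the standard norm of $\R^3$, is the variance of $\I_1,\I_2,\I_3$ with weights $\nu_i^2$. So in \eqref{eq:bike} the largest value of $|a|$ is
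\begin{equation}
\kappa=\frac{\I_3-\I_1}{2\sqrt{\I_1\I_2\I_3}},
\end{equation}
attained at $\xi_*=(\sqrt{\I_1},0,\sqrt{\I_3})$. On the other hand, $a=0$ when $\xi$ is a principal axis. By \eqref{eq:split} and \eqref{eq:J}, a loop of duration $T$ can induce $\varphi$ only if $\log J_\varphi\le\kappa rT$.

Conversely, suppose that $0<\log J_\varphi<\kappa rT$. Fix a path from $D_0$ to $\ker\xi_*$, and let $a_*$ be the value of $a$ at its end, in the transported frame. The flow $e^{\tau K_{a_*}}$ has largest stretching factor $e^{\kappa r\tau}$. The Cartan decomposition of $PSL(2,\R)$ therefore gives rotations $Q_1,Q_2$ with
\[
\varphi=Q_1\,e^{\tau K_{a_*}}Q_2,\qquad \tau=\frac{\log J_\varphi}{\kappa r}\in(0,T).
\]
Because $\tau>0$, the triple $(Q_1,\tau,Q_2)$ is a system of local coordinates on $PSL(2,\R)$ near $\varphi$. For triples $(Q_1',\tau',Q_2')$ in a small closed ball about this one, concatenate the following loops from Section~\ref{sec:construct}:
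\begin{enumerate}
\item a fast loop approximating $Q_2'$;
\item a fast round trip to $\xi_*$, with a pause of length $\tau'$;
\item a fast loop approximating $Q_1'$;
\item a fast round trip to a principal axis, with a pause that brings the total duration to $T$.
\end{enumerate}
The last pause does not change $x$. The induced M\"obius transformations depend continuously on the triple and approximate $Q_1'e^{\tau'K_{a_*}}Q_2'$ uniformly. By Brouwer's theorem, as in Section~\ref{sec:exact}, one of them equals $\varphi$.

Finally, if $J_\varphi=1$, then $\varphi$ is a rotation. It is a product of two transformations whose largest stretching factors are slightly above $1$, and each of them can be realized in time $T/2$. This completes the proof of the following.

\begin{theorem}[On the minimum time]
Let $\I_1<\I_3$, and let $\varphi$ be a M\"obius transformation of the ellipse $\I\Om\cdot\Om=r^2>0$ in $D_0$. Put
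\[
T_\varphi=\frac{2\sqrt{\I_1\I_2\I_3}}{(\I_3-\I_1)\,r}\,\log J_\varphi .
\]
For every $T>T_\varphi$, some loop of duration $T$, of unrestricted rate and amplitude, acts on this ellipse exactly by $\varphi$. No loop of duration $T<T_\varphi$ does.
\end{theorem}

\section{Conclusions}\label{sec:concl}

We have found the closure of the set of monodromies of Suslov's problem for every connected Lie group, every finite family of bodies, and every $2\le m<n$. For an ordinary body with at least three free velocities, the monodromies are dense in $\cG$. With two free velocities, as in the classical problem, solutions of equal energy are tied together by their cross-ratios, while the attitudes remain free. Bi-invariant bodies and bodies of dilation type have further invariants, listed in Definition~\ref{def:H}.

Our loops can have small amplitude, but they move quickly, and in general we have no estimate of their duration. We have not determined the closure when the rate of the constraint is bounded, or when the inertia operator ranges over a continuum.

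\end{document}
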